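# On smooth selections of R-regular set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solution mappings of parametric constraint systems. We prove that R-regularity alone, with no assumption on ranks, yields continuously differentiable implicit functions, and that these can be taken of class $C^{1,1}$ when the data are. The class $C^{1,1}$ is optimal, even for polynomial systems of constant rank.

## 1. Introduction

The classical implicit function theorem solves a parametric system by a smooth function of the parameter. For degenerate systems, parametric optimization usually settles for a set-valued conclusion, namely that the solution mapping is Lipschitz-like. This is derived from an error bound that is uniform in the parameter, called R-regularity or Robinson stability. We show that the error bound already implies the existence of smooth implicit functions.

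Let $\mathcal G$ be a normed space and $\mathcal H$ a Banach space. We study
$$F(p)=\{x\in\mathcal H\mid h_i(p,x)\le0,\ i\in I,\quad h_i(p,x)=0,\ i\in I_0\},\qquad p\in\mathcal G, \tag{1.1}$$
with $I$ and $I_0$ finite. More generally, we study
$$F(p)=\{x\in\mathcal H\mid h(p,x)\in K\}, \tag{1.2}$$
where $K$ is a closed convex subset of a normed space.

R-regularity holds under Robinson's constraint qualification [17]. Bednarczuk, Minchenko and Rutkowski [1], extending [14], obtain it for (1.1) from lower semicontinuity and the relaxed constant rank constraint qualification (RCRCQ), and deduce that $F$ is Lipschitz-like. Weaker sufficient conditions are given in [7, 13].

Less is known about single-valued solutions. Smooth ones are classical when the derivative in $x$ is a split surjection. Metric regularity gives continuous and calm ones [3]. Under constant rank and further hypotheses, minimizers and projections are piecewise smooth or Lipschitz [2, 15], but they need not be differentiable. Lipschitz-likeness by itself does not give even a continuous selection (Example 2.3).

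We prove that a $C^1$ system which is R-regular at $(p^0,x^0)$ has the following properties.

* Near $p^0$ it has $C^1$ solutions $x(p)$ arbitrarily close to $x^0$. For $C^{1,1}$ data there are such solutions of class $C^{1,1}$, and similarly for every modulus of continuity.
* If $\mathcal G$ is a Hilbert space, every bounded linear solution of the linearized system is the derivative of a $C^1$ solution with $x(p^0)=x^0$.

For (1.1) there is no restriction on dimensions. For (1.2) we take $p$ and $x$ finite-dimensional and allow any $K$, which covers semidefinite and semi-infinite constraints. Thus each sufficient condition for R-regularity at a point becomes an implicit function theorem. To our knowledge, this is new already under RCRCQ.

The closest earlier result is Ilmanen's lemma [4, 10], extended to general moduli in [11]. It inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one, and so covers a single real unknown. Our Theorem 5.4 is a version for vector unknowns and nonconvex values. Its proof uses a decomposition of Whitney type, as does the finiteness principle of Fefferman, Israel and Luli [6] for convex-valued mappings. The proof for (1.1) combines Fourier–Motzkin elimination, Riesz interpolation, Glaeser's inequality [8], and a contraction in the manner of Robinson [18].

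Section 2 contains the definitions. Section 3 constructs a special solution of linear inequalities. Sections 4 and 5 treat (1.1) and (1.2), respectively. Section 6 gives an application to bilevel programming.

## 2. Basic concepts and definitions

Throughout, $h$ is continuous, $x^0\in F(p^0)$, and $D_xh$ exists and is continuous near $(p^0,x^0)$. A *selection* of $F$ is a map with $x(p)\in F(p)$ on its domain. The *residual* is $r(p,x)=\operatorname{dist}(h(p,x),K)$. For (1.1) we use the maximum norm, so that
$$r(p,x)=\max\{0,\ h_i(p,x)\ (i\in I),\ |h_i(p,x)|\ (i\in I_0)\}.$$

**Definition 2.1.** The mapping $F$ is *R-regular* at $(p^0,x^0)$ relative to a set $P\ni p^0$ if there is $M>0$ such that
$$\operatorname{dist}(x,F(p))\le M\,r(p,x) \tag{2.1}$$
for all $(p,x)$ near $(p^0,x^0)$ with $p\in P$. If $P$ is not mentioned, then $P=\mathcal G$.

**Definition 2.2.** A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A $C^1$ map $g$ is of class $C^{1,\omega}$ if
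$$[Dg]_\omega=\sup_{q\ne q'}\frac{\|Dg(q)-Dg(q')\|}{\omega(\|q-q'\|)}$$
is finite on some neighbourhood of each point. The choice $\omega(t)=t$ gives $C^{1,1}$.

We write $\Omega(t)=t\omega(t)$, with $\Omega(0)=0$. Concavity gives $\omega(t)\ge\omega(1)\min\{t,1\}$ and
$$a^2\Omega(t)\le\Omega(at)\le a\Omega(t)\quad(0\le a\le1),\qquad \Omega(t+t')\le4\big(\Omega(t)+\Omega(t')\big). \tag{2.2}$$

**Example 2.3.** Let $F(p)=\{x\in\mathbb C\mid x^2=p^3\}$, $p\in\mathbb C$. The branches of $p^{3/2}$ have bounded derivatives near $0$, so $F$ is Lipschitz there in the Hausdorff metric. The branches are interchanged along every circle around $0$. Hence no selection is continuous on a neighbourhood of $0$.

**Example 2.4.** The mapping $F(p)=\{x\in\mathbb R\mid x\ge p,\ x\ge-p\}$ is R-regular, but no differentiable selection passes through $(0,0)$. A smooth selection can therefore only be expected near the reference point, unless the linearized system has a linear solution.

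## 3. A selection for systems of linear inequalities

In this section and the next, $|\cdot|$ is the maximum norm. We measure smoothness by two seminorms.

Let $Q$ be an open subset of a normed space and fix $q_0\in Q$. For a locally Lipschitz map $g:Q\to\mathbb R^k$ put
$$e(g)=\inf_\ell\ \operatorname{lip}(g-\ell;q_0).$$
Here $\ell$ runs over the bounded linear maps, and $\operatorname{lip}$ is the limit of the Lipschitz constants on balls shrinking to $q_0$. If $e(g)=0$, a minimizing sequence of maps $\ell$ is Cauchy. Thus $e(g)=0$ exactly when $g$ is strictly differentiable at $q_0$. Recall that a map which is strictly differentiable at every point of $Q$ is of class $C^1$.

For a $C^1$ map $g:\mathbb R\to\mathbb R^k$ put $N(g)=[g']_\omega$. In this seminorm we also allow $\omega(0+)>0$.

On the convex cone $\mathcal C=\{w\in\mathbb R^3\mid 0\le w_1\le w_3,\ 0\le w_2\le w_3\}$ define
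$$\Phi(w)=w_1w_2/w_3,\qquad \Phi(0)=0 .$$
For $w\neq0$ we have $\nabla\Phi(w)=(\beta,\alpha,-\alpha\beta)$, where $\alpha=w_1/w_3$ and $\beta=w_2/w_3$ lie in $[0,1]$. Hence $\Phi$ is $3$-Lipschitz, and for nonzero $w,\tilde w\in\mathcal C$,
$$\|\nabla\Phi(w)-\nabla\Phi(\tilde w)\|_1\le8|w-\tilde w|/w_3. \tag{3.1}$$

**Lemma 3.1.**

(a) *If $w:Q\to\mathcal C$ is locally Lipschitz, then $e(\Phi\circ w)\le6\,e(w)$.*

(b) *If $w:\mathbb R\to\mathcal C$ is $C^1$, then $\Phi\circ w$ is $C^1$ and $N(\Phi\circ w)\le51\,N(w)$.*

*Proof.* (a) If $w(q_0)\ne0$, then $\Phi$ is smooth near $w(q_0)$, and $e(\Phi\circ w)\le3e(w)$. If $w(q_0)=0$, each $w_i$ has a minimum at $q_0$. This forces $\|\ell\|\le\operatorname{lip}(w_i-\ell;q_0)$ for every linear functional $\ell$. Hence $\operatorname{lip}(w;q_0)\le2e(w)$, and $e(\Phi\circ w)\le 3\operatorname{lip}(w;q_0)\le6e(w)$.

(b) By (a), $z=\Phi\circ w$ is $C^1$, and $|z'|\le3|w'|$. By homogeneity it suffices to show that $N(w)\le1$ implies $N(z)\le51$. From $0\le w_i(\tau\pm a)\le w_i(\tau)\pm aw_i'(\tau)+a\omega(a)$ we get
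$$|w'(\tau)|\le w_3(\tau)/a+\omega(a)\qquad\text{for all }a>0. \tag{3.2}$$

Let $\tau\neq\tau'$ and $a=|\tau-\tau'|$. If $w_3(\tau)\le a\omega(a)$, then $|w'(\tau)|\le2\omega(a)$ and $|w'(\tau')|\le3\omega(a)$. So $|z'(\tau)-z'(\tau')|\le15\omega(a)$. If $w(\tau')=0$, then $w'(\tau')=0$, and the same difference is at most $3\omega(a)$.

In the remaining case, $w_3(\tau)=R\omega(R)$ for some $R>a$. By (3.2), $|w'(\tau)|\le2\omega(R)$, and therefore $|w(\tau')-w(\tau)|\le3a\omega(R)$. The chain rule, (3.1) and concavity give
$$|z'(\tau)-z'(\tau')|\le3\omega(a)+\frac{24a}{R}\cdot2\omega(R)\le51\,\omega(a).\qquad\square$$

**Proposition 3.2.** *Let $\hat A$ be an $m\times m$ matrix and*
$$\mathcal D=\{(b,t)\in\mathbb R^m\times\mathbb R\mid \hat Ay\le b\text{ and }|y|\le t\text{ for some }y\}.$$
*There are a constant $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $\sigma:\mathcal D\to\mathbb R^m$ such that $\hat A\sigma(b,t)\le b$ and $|\sigma(b,t)|\le t$. Moreover,*
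$$e(\sigma\circ w)\le\Lambda\,e(w),\qquad N(\sigma\circ w)\le\Lambda\,N(w) \tag{3.3}$$
*for all locally Lipschitz $w:Q\to\mathcal D$ and all $C^1$ maps $w:\mathbb R\to\mathcal D$, respectively. The constant $\Lambda$ depends only on $\hat A$.*

*Proof.* Let $\mathcal T$ be the smallest linear space of functions on $\mathcal D$ with the following two properties. It contains the linear functionals, and it contains $\Phi(g_1,g_2,g_3)$ whenever $g_1,g_2,g_3\in\mathcal T$ and $(g_1,g_2,g_3)$ takes values in $\mathcal C$. Each member of $\mathcal T$ is obtained in finitely many operations. By Lemma 3.1, it is Lipschitz and satisfies (3.3) with some constant. It is therefore enough to solve the system by functions from $\mathcal T$.

Suppose that $\alpha_1,\alpha_2,\beta_1,\beta_2\in\mathcal T$ and $\alpha_j\le\beta_l$ for all $j,l$. Put $c=\beta_1+\beta_2-\alpha_1-\alpha_2$ and
$$\gamma=\alpha_1+\Phi(\beta_1-\alpha_1,\ \beta_2-\alpha_1,\ c)\in\mathcal T.$$
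Where $c>0$, direct computation gives
$$\gamma-\alpha_j=\frac{(\beta_1-\alpha_j)(\beta_2-\alpha_j)}{c},\qquad \beta_l-\gamma=\frac{(\beta_l-\alpha_1)(\beta_l-\alpha_2)}{c}.$$
Where $c=0$, all five functions coincide. Thus $\alpha_j\le\gamma\le\beta_l$. By induction, first on the number of upper functions and then on the number of lower ones, a member of $\mathcal T$ can be inserted between any two nonempty finite families in $\mathcal T$ with $\alpha_j\le\beta_l$.

Now consider a finite system of linear inequalities in $y_1,\dots,y_k$, with constant coefficients and right-hand sides in $\mathcal T$. Suppose that it includes an upper and a lower bound for each unknown, and that it is solvable at each point of $\mathcal D$. We show by induction on $k$ that it has a solution in $\mathcal T^k$. The case $k=0$ is trivial.

Write the inequalities that contain $y_k$ as $\alpha_j\le y_k\le\beta_l$. Replace them by all the inequalities $\alpha_j\le\beta_l$, and keep the others. The new system in $y_1,\dots,y_{k-1}$ has the same properties, so it has a solution in $\mathcal T^{k-1}$. After substituting this solution, the functions $\alpha_j\le\beta_l$ belong to $\mathcal T$, and we insert $y_k\in\mathcal T$ between them. $\square$

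## 4. R-regularity and smooth implicit functions

In this section $F$ is given by (1.1). The main theorem says that an approximate solution can be corrected to an exact one with no loss of smoothness.

**Theorem 4.1.** *Let $F$ be R-regular at $(p^0,x^0)$ relative to $P$. Then there are $\delta,L>0$ and a continuous map $\rho$ on*
$$W=\{(p,u,s)\mid p\in P,\ \|p-p^0\|<\delta,\ \|u-x^0\|<\delta,\ r(p,u)\le s<\delta\}$$
*with the following properties.*

(a) *$\rho(p,u,s)\in F(p)$ and $\|\rho(p,u,s)-u\|\le Ls$.*

(b) *If $h$ is Lipschitz near $(p^0,x^0)$, then $\rho$ is Lipschitz.*

(c) *If $h$ is $C^1$ near $(p^0,x^0)$, then $\rho\circ\Theta$ is $C^1$ for every $C^1$ map $\Theta:Q\to W$ on an open subset $Q$ of a normed space.*

(d) *Assertion (c) also holds with $C^{1,\omega}$ in place of $C^1$.*

*Conversely, (a) implies that $F$ is R-regular at $(p^0,x^0)$ relative to $P$.*

*Proof.* For the converse, take $s=r(p,u)$.

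Write each equality as two inequalities. Then $h$ takes values in some $\mathbb R^m$, and $r=\max\{0,h_1,\dots,h_m\}$. Let $A=D_xh(p^0,x^0)$. Choose a linear map $E:\mathbb R^m\to\mathcal H$ such that $\hat A=AE$ has the same range as $A$. By Hoffman's theorem [9], there is $H>0$ such that every solvable system $\hat Ay\le b$ has a solution with
$$|y|\le H\max\{0,-b_1,\dots,-b_m\}.$$

Take $\sigma$ and $\Lambda$ from Proposition 3.2. Extend each coordinate of $\sigma$ to a $\Lambda$-Lipschitz function on $\mathbb R^m\times[0,\infty)$, and truncate it to $[-t,t]$. Then $|\sigma(b,t)|\le t$ everywhere. Fix $\varepsilon>0$ with
$$2\Lambda\varepsilon\|E\|\le1,\qquad 2H\varepsilon\|E\|\le1,\qquad 2\varepsilon M(1+\Lambda\|\hat A\|)<1 .$$
Choose a convex neighbourhood of $(p^0,x^0)$ on which $\|D_xh-A\|\le\varepsilon$, on which (2.1) holds for $p\in P$, and on which $h$ has the regularity assumed. Since $r$ is continuous and vanishes at $(p^0,x^0)$, all points used below lie in this neighbourhood when $\delta$ is small.

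*Step 1: construction.* Given $(p,u,s)\in W$, put
$$t=2Hs,\qquad b(y)=\hat Ay-h(p,u+Ey).$$
The map $b$ is $\varepsilon\|E\|$-Lipschitz for $|y|\le2H\delta$. So $y\mapsto\sigma(b(y),t)$ is a $\frac12$-contraction of the cube $|y|\le t$. Let $y$ be its fixed point, and define
$$\rho(p,u,s)=x=u+Ey.$$
Then $\|x-u\|\le2H\|E\|s$. The fixed points $y,\tilde y$ for two triples satisfy
$$|y-\tilde y|\le2\Lambda\big(|h(p,u+Ey)-h(\tilde p,\tilde u+Ey)|+2H|s-\tilde s|\big).$$
This proves continuity and (b).

*Step 2: feasibility.* Write $b=b(y)$ and $\mathbf 1=(1,\dots,1)$, and suppose that $r=r(p,x)>0$. By (2.1), there is $x'\in F(p)$ with $\|x'-x\|\le2Mr$. With $\nu=2\varepsilon Mr$, the mean value inequality gives $h(p,x)+A(x'-x)\le\nu\mathbf 1$. This is the same as
$$A(x'-u)\le b+\nu\mathbf 1 .$$
Hence the system $\hat Ay'\le b+\nu\mathbf 1$ is solvable. Also $-b_i\le h_i(p,u)+\varepsilon\|E\|t\le2s$. By the choice of $H$, it follows that $(b+\nu\mathbf 1,t)\in\mathcal D$. Therefore
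$$h(p,x)=\hat A\sigma(b,t)-b\le\hat A\sigma(b+\nu\mathbf 1,t)-b+\Lambda\|\hat A\|\nu\mathbf 1\le(1+\Lambda\|\hat A\|)\nu\mathbf 1 .$$
This gives $r<r$, a contradiction. So $x\in F(p)$, and (a) is proved. In particular $\hat Ay\le b$, so that
$$(b,t)\in\mathcal D\quad\text{and}\quad y=\sigma(b,t). \tag{4.1}$$

*Step 3: the class $C^1$.* Compose with $\Theta$ and regard $p,u,t,y,b$ and $z=(p,u+Ey)$ as functions of $q\in Q$. They are locally Lipschitz by (b). Fix $q_0$ and put $z_0=z(q_0)$.

The map $h\circ z-Dh(z_0)z$ has Lipschitz modulus zero at $q_0$. Hence $b$ differs from $(A-D_xh(z_0))Ey$ by a map that is strictly differentiable at $q_0$. Thus $e(b)\le\varepsilon\|E\|e(y)$, while $e(t)=0$. By (4.1) and (3.3),
$$e(y)\le\Lambda\varepsilon\|E\|\,e(y)\le\tfrac12e(y).$$
Since $e(y)$ is finite, it is zero. As $q_0$ was arbitrary, (c) follows.

*Step 4: the class $C^{1,\omega}$.* Fix $q_0$. Choose $\kappa\in(0,1]$ such that, on the ball of radius $3\kappa$ around $q_0$, the maps $Dy$, $D\Theta$ and $Dh\circ z$ are bounded, and the last two have modulus of continuity at most a multiple of $\omega$.

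For $\|q-q_0\|<\kappa$ and $\|v\|=1$, compose all our maps with the curve
$$\tau\mapsto q+\kappa(\sin\tau)v,\qquad\tau\in\mathbb R .$$
Let $N_\eta$ be the seminorm $N$ associated with $\omega+\eta$, where $\eta>0$. Then $N_\eta(y)<\infty$, because $y'$ is bounded. From
$$b'=(A-D_xh(z))Ey'-Dh(z)(p',u')$$
we obtain $N_\eta(b)\le\varepsilon\|E\|N_\eta(y)+C$. Also $N_\eta(t)\le C$. Here $C$ is independent of $\eta,q,v$. By (4.1) and (3.3),
$$N_\eta(y)\le\tfrac12N_\eta(y)+\Lambda C.$$

Let $\eta\to0$ and expand $y$ along the curve at $\tau=0$. Since $\sin\tau=\tau+O(\tau^3)$, we obtain
$$|y(q+k)-y(q)-Dy(q)k|\le C'\,\Omega(\|k\|)\qquad(\|q-q_0\|<\kappa,\ \|k\|\le\kappa).$$
Now let $a=\|q-q'\|\le\kappa/2$ and $\|v\|=1$. Apply this estimate to the pairs of points $(q,q')$, $(q,q'+av)$ and $(q',q'+av)$. It gives $a|(Dy(q')-Dy(q))v|\le C''a\omega(a)$, which proves (d). $\square$

We can now state the implicit function theorem. Let $T_K$ denote the tangent cone to $K$. A bounded linear operator $T:\mathcal G\to\mathcal H$ *solves the linearized system* if
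$$Dh(p^0,x^0)(q,Tq)\in T_K(h(p^0,x^0))\qquad\text{for all }q\in\mathcal G. \tag{4.2}$$
For (1.1), this means that the derivatives of all equalities and of all active inequalities vanish on the graph of $T$.

**Corollary 4.2.** *Let $h$ be $C^1$ near $(p^0,x^0)$, and let $F$ be R-regular there.*

(a) *For every neighbourhood $V$ of $x^0$, there is a $C^1$ selection of $F$ near $p^0$ with values in $V$. If $h$ is $C^{1,\omega}$, the selection can be taken $C^{1,\omega}$.*

(b) *Let $\mathcal G$ be a Hilbert space. There is a $C^1$ selection near $p^0$ with $x(p^0)=x^0$ and $Dx(p^0)=T$ if and only if $T$ satisfies (4.2).*

*Proof.* (a) Take $x(p)=\rho(p,x^0,s)$ with a small constant $s>0$.

(b) Necessity follows from the chain rule. For sufficiency, put $u(p)=x^0+T(p-p^0)$. By (4.2), $r(p,u(p))=o(\|p-p^0\|)$. Choose a continuous nondecreasing function $\mu$ with $\mu(0)=0$ such that $r(p,u(p))\le\|p-p^0\|\,\mu(\|p-p^0\|)$ near $p^0$. Put
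$$s(p)=\int_0^{2\|p-p^0\|}\mu(a)\,da. \tag{4.3}$$
Then $s$ is $C^1$, and $r(p,u(p))\le s(p)=o(\|p-p^0\|)$. Take $x(p)=\rho(p,u(p),s(p))$. $\square$

Part (b) contains a Lyusternik theorem without surjectivity. Suppose that $h$ does not depend on $p$, that $\mathcal H$ is a Hilbert space, and that the error bound holds at $x^0$. Take for $\mathcal G$ the lineality space of the linearized cone, and for $T$ the inclusion. Then the feasible set contains a $C^1$ submanifold through $x^0$ with tangent space $\mathcal G$.

**Corollary 4.3.** *Let $\mathcal G=\mathbb R^n$ and let $h$ be $C^1$. Let $\xi$ be a continuous selection of $F$ near a compact set $Q_0$, and suppose that $F$ is R-regular at $(p,\xi(p))$ for each $p\in Q_0$. Then $\xi$ is a uniform limit on $Q_0$ of $C^1$ selections defined near $Q_0$.*

*Proof.* Cover $Q_0$ by balls $U_1,\dots,U_J$ so small that, for $p$ in the doubled ball $2U_k$, the point $(p,\xi(p))$ lies within half the radius $\delta$ of the base point of a map $\rho_k$ from Theorem 4.1. Choose smooth functions $\chi_k$ with values in $[0,1]$, equal to $1$ on $U_k$ and supported in $2U_k$.

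On $\bigcup_kU_k$, take a smooth $u_0$ uniformly close to $\xi$ and a small constant $s_0\ge r(p,u_0(p))$. Define
$$u_k=u_{k-1}+\chi_k\big(\rho_k(p,u_{k-1},s_{k-1})-u_{k-1}\big),\qquad s_k=C(1-\chi_k)s_{k-1}.$$
The residual is Lipschitz in $x$ near the graph of $\xi$. So for a fixed large $C$, induction gives $r(p,u_k(p))\le s_k(p)$ and $\|u_k-u_0\|=O(s_0)$. In particular, the recursion is well defined. All these maps are $C^1$, and $s_J=0$. Hence $u_J$ is the required selection. $\square$

The next example shows that the smoothness obtained is the best possible.

**Example 4.4.** For $p\in\mathbb R^2$, let $F(p)$ be the set of $x\in\mathbb R$ with
$$|2p_1p_2|\le x\le\tfrac32\|p\|_2^2-|p_1^2-p_2^2|.$$
This is a system of four polynomial inequalities whose $x$-derivatives are $\pm1$, so RCRCQ holds. The interval is nonempty because $|\sin|+|\cos|\le\sqrt2<\frac32$. Thus $F$ is R-regular with $M=1$.

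Suppose that a selection is twice differentiable at $0$. Its second-order Taylor polynomial is then a quadratic form satisfying the same inequalities. In the standard basis, the trace of this form is at most $1$. In the basis $(1,\pm1)/\sqrt2$, it is at least $2$. Hence no such selection exists.

## 5. Constraints given by a convex set

We now take $\mathcal G=\mathbb R^n$ and $\mathcal H=\mathbb R^d$, with Euclidean norms $|\cdot|$. Elimination is no longer available, so we lower the dimension of $x$ by slicing.

We write $B(p,a)$ and $\bar B(p,a)$ for open and closed balls, and $B_a=B(0,a)\subset\mathbb R^n$. We abbreviate $p_\lambda=(1-\lambda)p_0+\lambda p_1$, and likewise $x_\lambda$. Until Theorem 5.4, moduli are normalized by $\omega(1)=1$. Put
$$\|g\|_\omega=\sup|g|+\sup\|Dg\|+[Dg]_\omega.$$
The fundamental theorem of calculus gives
$$|g(p_\lambda)-(1-\lambda)g(p_0)-\lambda g(p_1)|\le\lambda[Dg]_\omega\,\Omega(|p_1-p_0|). \tag{5.1}$$

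Let $\kappa\ge1$. We call $F:B_2\rightrightarrows\mathbb R^d$ *$(\kappa,\varepsilon)$-convex* if its values are nonempty compact subsets of $\bar B(0,\kappa)$ and
$$\operatorname{dist}(x_\lambda,F(p_\lambda))\le\lambda\big(\kappa\,\Omega(|p_1-p_0|)+\varepsilon\,\Omega(|x_1-x_0|)\big) \tag{5.2}$$
whenever $x_0\in F(p_0)$, $x_1\in F(p_1)$ and $\lambda\in[0,1]$. This is a form of paraconvexity [19].

Below, $c$ and $C$ denote positive constants depending only on $n,d,\kappa$, and "small $\varepsilon$" refers to a threshold with the same dependence. None of these depends on $\omega$.

**Lemma 5.1.** *Let $F$ be $(\kappa,\varepsilon)$-convex with $\varepsilon$ small. In each of the following cases, $G$ is $(C,C\varepsilon)$-convex.*

(a) *$G(p)=F(p)\cap\bar B(g(p),2s(p))$, where $\|g\|_\omega,\|s\|_\omega\le\kappa$ and $\operatorname{dist}(g(p),F(p))\le s(p)$.*

(b) *$G(p)=\{x\in F(p)\mid x_d=m(p)\}$, where $\|m\|_\omega\le\kappa$ and each $F(p)$ contains points $y^\pm$ with $\pm(y^\pm_d-m(p))\ge\kappa^{-1}\operatorname{diam}F(p)$.*

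*In (a), it suffices that $F$ has closed values and satisfies (5.2) for $|x_0|,|x_1|\le10\kappa$.*

*Proof.* Put $\gamma(p,x)=|x-g(p)|-2s(p)$ and $\theta=1/3$ in case (a). Put $\gamma(p,x)=|x_d-m(p)|$ and $\theta=1/\kappa$ in case (b). Fix $p$ and omit it from $\gamma$.

If $x\in F(p)$ and $\gamma(x)>0$, there is $y\in F(p)\setminus\{x\}$ such that
$$\gamma(x+\lambda(y-x))\le\gamma(x)-\theta\lambda|y-x|\qquad\text{for small }\lambda>0.$$
In (a), take a point of $F(p)$ nearest to $g(p)$. In (b), take $y^-$ or $y^+$ according to the sign of $x_d-m(p)$. By (5.2), for small $\varepsilon$ there is $x'\in F(p)$ within $\theta\lambda|y-x|/4$ of $x+\lambda(y-x)$. Thus
$$\gamma(x')\le\gamma(x)-\tfrac34\theta\lambda|y-x|,\qquad|x'-x|\le\tfrac54\lambda|y-x|.$$

Given $\bar x\in F(p)$, minimize $\gamma_++\frac\theta2|\cdot-\bar x|$ over $F(p)$. The last two inequalities show that $\gamma\le0$ at a minimizer. Hence $G(p)\ne\emptyset$ and $\operatorname{dist}(\bar x,G(p))\le2\gamma_+(\bar x)/\theta$. Taking $\bar x$ nearest to a given point $v$, we obtain
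$$\operatorname{dist}(v,G(p))\le\frac3\theta\big(\operatorname{dist}(v,F(p))+\gamma_+(p,v)\big).$$
Apply this with $(p,v)=(p_\lambda,x_\lambda)$, where $x_j\in G(p_j)$. By (5.1), $\gamma_+(p_\lambda,x_\lambda)\le3\kappa\lambda\,\Omega(|p_1-p_0|)$, and the assertion follows from (5.2).

In (a), we have successively $|v|\le3\kappa$, $|y|\le2\kappa$ and $|\bar x|\le8\kappa$, and the minimizer has norm at most $10\kappa$. This proves the last statement. $\square$

**Proposition 5.2.** *For small $\varepsilon$, every $(\kappa,\varepsilon)$-convex mapping $F:B_2\rightrightarrows\mathbb R^d$ has a selection $f$ on $B_1$ with $\|f\|_\omega\le C$.*

The proof is by induction on $d$, simultaneously for all $\kappa$ and $\omega$. The case $d=0$ is trivial. Assume the proposition for $d-1$. We first treat mappings whose values are wide in one fixed direction.

**Lemma 5.3.** *Let $F$ be $(\kappa,\varepsilon)$-convex with $\varepsilon$ small, and suppose that each $F(p)$ contains points $y^\pm$ with $\pm y_d^\pm\ge1/\kappa$. Let $\|g\|_\omega,\|s\|_\omega\le\kappa$ and $\operatorname{dist}(g(p),F(p))\le s(p)$ on $B_2$. Then $F$ has a selection $f$ on $B_1$ with $\|f\|_\omega\le C$ and $|f-g|\le Cs$.*

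*Proof.* Put
$$\mu=\frac{2\kappa s}{1+2\kappa s},\qquad m=(1-\mu)g_d .$$
Both functions have norm at most $C$. Moreover, $(1-\mu)s=\mu/(2\kappa)$ and $s\le2\kappa\mu$.

Fix $p$ and choose $x\in F(p)$ with $|x-g|\le s$. By (5.2), for small $\varepsilon$ there are points $z^\pm\in F(p)$ within $\mu/(4\kappa)$ of $(1-\mu)x+\mu y^\pm$. They satisfy
$$\pm(z_d^\pm-m)\ge\mu/(4\kappa),\qquad|z^\pm-g|\le5\kappa\mu .$$
Apply Lemma 5.1(a) with $3\kappa\mu$ in place of $s$, and then Lemma 5.1(b). We find that
$$G(p)=\{x\in F(p)\mid |x-g(p)|\le6\kappa\mu(p),\ x_d=m(p)\}$$
is $(C,C\varepsilon)$-convex. Since $m$ is Lipschitz, (2.2) shows that the same holds for the projection of $G$ onto the first $d-1$ coordinates. The induction hypothesis gives a selection $\tilde f$ of this projection. Take $f=(\tilde f,m)$. Then $|f-g|\le6\kappa\mu\le12\kappa^2s$. $\square$

*Proof of Proposition 5.2.* Assume $\varepsilon\le1/4$, and write $\Delta(p)=\operatorname{diam}F(p)\le2\kappa$.

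*Step 1: Lipschitz continuity.* Let $p_0,q\in B_{3/2}$ be distinct. Extend the segment from $p_0$ to $q$ by the length $1/4$, to a point $p_1$. Then $q=p_\lambda$ with $\lambda\le4|q-p_0|$. By (5.2) and boundedness, $\operatorname{dist}(x_0,F(q))\le C\lambda$ for all $x_0\in F(p_0)$. Thus $F$ is $C$-Lipschitz on $B_{3/2}$ in the Hausdorff metric.

Consequently $|x_1-x_0|\le C|p_1-p_0|+\Delta(p_0)$ for $x_j\in F(p_j)$ and $p_j\in B_{3/2}$. For such points, (5.2) gives
$$\operatorname{dist}(x_\lambda,F(p_\lambda))\le C\lambda\big(\Omega(|p_1-p_0|)+\Delta(p_0)\big). \tag{5.3}$$

*Step 2: the local scale.* Fix $\eta\in(0,1/16]$. No constant below depends on $\eta$. Define $R(p)\in[\eta,1/16]$ by
$$\Omega(R(p))=\max\{\Delta(p)/(512\kappa),\ \Omega(\eta)\}.$$
Suppose that $p\in B_{5/4}$, $R(p)>\eta$ and $|q-p|=\lambda R(p)$ with $\lambda\le1$. Write $q=p_\lambda$, where $p_0=p$ and $|p_1-p|=R(p)$. Apply (5.3) to two points of $F(p)$ at distance $\Delta(p)$, with the same $x_1$. This gives $\Delta(q)\ge(1-C\lambda)\Delta(p)$.

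Hence there is $c_1\in(0,1)$ such that $R(q)\ge R(p)/2$ whenever $p\in B_{5/4}$ and $|q-p|\le c_1R(p)$. For $R(p)=\eta$ this is trivial. Interchanging $p$ and $q$, we obtain, for $p,q\in B_{5/4}$,
$$R(q)\le\max\{2R(p),\,|q-p|/c_1\},\qquad \Delta(q)\le C\,\Omega(R(p)+|q-p|). \tag{5.4}$$

*Step 3: affine approximation.* For each $p$ with $|p|\le9/8$, we find an affine map $\ell_p$ such that
$$|x-\ell_p(q)|\le C\,\Omega(R(p)+|q-p|)\qquad(q\in B_{5/4},\ x\in F(q)). \tag{5.5}$$
Let $\xi$ be any selection of $F$. By (5.3),
$$|\xi(p_\lambda)-(1-\lambda)\xi(p_0)-\lambda\xi(p_1)|\le C\lambda\big(\Omega(|p_1-p_0|)+\Delta(p_0)\big)+\Delta(p_\lambda). \tag{5.6}$$
Let $\ell_p$ agree with $\xi$ at the vertices of a regular simplex inscribed in $\bar B(p,R(p))$. Induction on the dimension of the faces, using (5.4) and (5.6), gives $|\xi-\ell_p|\le C\Omega(R(p))$ on the simplex. The simplex contains $\bar B(p,R(p)/n)$.

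For $q$ outside this smaller ball, put $t=R(p)+|q-p|$. Use (5.6) with $p_0=p$, $p_1=q$ and $\lambda=R(p)/(n|q-p|)$. This gives
$$\lambda|\xi(q)-\ell_p(q)|\le C\lambda\Omega(t)+C\Omega(R(p)).$$
By (2.2), $\Omega(R(p))\le n\lambda\Omega(t)$. Together with (5.4), this proves (5.5).

Since $F$ is bounded, (5.5) implies $\|D\ell_p\|\le C$. Adding a constant to $\ell_p$, we may also assume that $\ell_p(p)$ is the midpoint of two points of $F(p)$ at distance $\Delta(p)$.

*Step 4: rescaling.* For $0<a\le R(p)/2$, define
$$\hat F(\zeta)=\frac{F(p+a\zeta)-\ell_p(p+a\zeta)}{\Omega(a)}\quad(\zeta\in B_2),\qquad\hat\omega(t)=\frac{\omega(at)}{\omega(a)}. \tag{5.7}$$
Corresponding points of the two graphs satisfy $|x_1-x_0|\le a(C|\zeta_1-\zeta_0|+|\hat x_1-\hat x_0|)$, because $\Omega(a)\le a$. Hence (5.2) and (5.5) show that $\hat F$ is $(C,4\varepsilon)$-convex for the modulus $\hat\omega$, where $C$ now also depends on $R(p)/a$.

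Take $a=R(p)/2$ and apply Step 1 to $\hat F$. It shows that $F-\ell_p$ is $C\omega(R(p))$-Lipschitz on $B(p,R(p)/2)$. Suppose that $R(p)>\eta$, so that $\Omega(R(p))\le\Delta(p)$. Then there are a constant $c_2\in(0,1/2)$ and a unit vector $v$, depending on $p$, with the following property. For $|q-p|\le c_2R(p)$, the set $F(q)-\ell_p(q)$ contains points $y^\pm$ with
$$\pm\langle v,y^\pm\rangle\ge\Delta(p)/4 .$$
The constant $c_2$ does not depend on $p$.

From now on, let $a(p)=cR(p)$ with $c=\min\{c_1,c_2\}/8$. If $R(p)>\eta$, then the mapping (5.7) with $a=a(p)$ satisfies the hypotheses on $F$ in Lemma 5.3, after an orthogonal change of coordinates in $\mathbb R^d$.

*Step 5: gluing.* Choose a maximal family of points $p_j$ with $|p_j|\le9/8$ such that the balls $B(p_j,a_j/8)$ are disjoint, where $a_j=a(p_j)$. The family is finite. By Step 2, the balls $B(p_j,a_j/2)$ cover $B_{9/8}$, and $a_i/a_j\in[\frac12,2]$ whenever $B(p_i,2a_i)$ meets $B(p_j,2a_j)$. By comparison of volumes, the indices split into $J=J(n)$ classes, within each of which the balls $B(p_j,2a_j)$ are disjoint.

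Choose smooth functions $\chi_j$ with values in $[0,1]$, equal to $1$ on $B(p_j,a_j/2)$ and supported in $B(p_j,3a_j/4)$, with $\|D^k\chi_j\|\le Ca_j^{-k}$ for $k=1,2$. On $B_{9/8}$ put $\psi_j=\chi_j/\sum_i\chi_i$. Write $\ell_j=\ell_{p_j}$ and
$$\|w\|_j=\frac{\sup|w|}{\Omega(a_j)}+\frac{\sup\|Dw\|}{\omega(a_j)}+[Dw]_\omega,$$
with all suprema taken over $B(p_j,2a_j)\cap B_{9/8}$. This is the norm of $w$ after the rescaling (5.7). Multiplication by $\chi_i$ or $\psi_i$ is bounded in this norm. By (5.5), $\|\ell_i-\ell_j\|_j\le C$ when the two doubled balls meet.

We construct pairs $(g_k,s_k)$ on $B_{9/8}$, for $k=0,\dots,J$, such that
$$\operatorname{dist}(g_k(p),F(p))\le s_k(p),\qquad\|g_k-\ell_j\|_j+\|s_k\|_j\le C\quad\text{for all }j. \tag{5.8}$$
For $k=0$, take $g_0=\sum\psi_j\ell_j$ and $s_0=C\sum\psi_j\Omega(a_j)$.

Suppose that $(g_{k-1},s_{k-1})$ is given. Consider the indices $j$ in class $k$ with $|p_j|<17/16$ and $R(p_j)>\eta$. For these, $B(p_j,2a_j)\subset B_{9/8}$. Step 4 and Lemma 5.3 give selections $f_j$ of $F$ on $B(p_j,a_j)$, with the rescaled norm of $f_j-\ell_j$ bounded by $C$, and with
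$$|f_j-g_{k-1}|\le C_ks_{k-1}$$
for some $C_k\ge1$. Summing over these indices, define
$$g_k=g_{k-1}+\sum\chi_j(f_j-g_{k-1}),\qquad s_k=C_k\Big(1-\sum\chi_j\Big)s_{k-1}.$$
Where $\chi_j>0$, we have $|g_k-f_j|=(1-\chi_j)|f_j-g_{k-1}|\le s_k$. Elsewhere $g_k=g_{k-1}$ and $s_k\ge s_{k-1}$. The norm bounds in (5.8) follow from the properties of $\|\cdot\|_j$ noted above. There are only $J$ stages, so one threshold for $\varepsilon$ and one constant $C$ serve for all of them.

Each $p\in B_1$ lies in some $B(p_j,a_j/2)$ with $|p_j|<17/16$. If $R(p_j)>\eta$, then $s_J(p)=0$. Otherwise $s_J(p)\le C\Omega(\eta)$. Thus
$$\operatorname{dist}(g_J(p),F(p))\le C\Omega(\eta)\qquad(p\in B_1). \tag{5.9}$$

*Step 6: passage to the limit.* By (5.8), $g_J$ and $Dg_J$ are bounded by $C$ on $B_1$. Let $p,q\in B_1$ and $\tau=|p-q|$, with $p\in B(p_j,a_j/2)$ and $q\in B(p_i,a_i/2)$. We claim that
$$\|Dg_J(p)-Dg_J(q)\|\le C\omega(\tau).$$
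If $\tau<a_j$, this is part of (5.8). Otherwise, (5.4) shows that $R(p_i)$, $R(p_j)$ and $|p_i-p_j|$ are at most $C\tau$. By (5.5), $|\ell_i-\ell_j|\le C\Omega(\tau)$ on $B(p,\tau/8)$, and so $\|D\ell_i-D\ell_j\|\le C\omega(\tau)$. The claim again follows from (5.8).

Hence $\|g_J\|_\omega\le C$ on $B_1$, uniformly in $\eta$. Let $\eta\to0$. By the Arzelà–Ascoli theorem and (5.9), a subsequence converges to the required selection. $\square$

**Theorem 5.4.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^d$ have closed values, let $x^0\in F(p^0)$, and let $\omega$ be a modulus. Suppose that*
$$\operatorname{dist}(x_\lambda,F(p_\lambda))\le M\lambda\,\Omega(|p_1-p_0|+|x_1-x_0|) \tag{5.10}$$
*for all points $(p_0,x_0),(p_1,x_1)$ of the graph near $(p^0,x^0)$ and all $\lambda\in[0,1]$.*

(a) *If $\operatorname{dist}(x^0,F(p))=O(|p-p^0|)$, then near $p^0$ there is a $C^{1,\omega}$ selection with values in any prescribed neighbourhood of $x^0$.*

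(b) *Let $u,s$ be $C^{1,\omega}$ near $p^0$, with $u(p^0)=x^0$, $s(p^0)=0$ and $\operatorname{dist}(u(p),F(p))\le s(p)$. Then near $p^0$ there is a $C^{1,\omega}$ selection with $|x(p)-u(p)|\le2s(p)$.*

*Proof.* Substitute $p=p^0+\delta\zeta$ and $x=x^0+\delta\hat x$, and put $\hat\omega(t)=\omega(\delta t)/\omega(\delta)$. On any fixed bounded set, and for small $\delta$, the rescaled mapping satisfies (5.2) with both coefficients at most $4M\omega(\delta)$.

In (a), take $\hat g=0$ and a sufficiently large constant $\hat s$. In (b), take $\hat g=(u-x^0)/\delta$ and $\hat s=s/\delta$. In both cases the norms on $B_2$ are bounded by some $\kappa$ independent of $\delta$. Since $\omega(\delta)\to0$, Lemma 5.1(a) and Proposition 5.2 apply for all small $\delta$. $\square$

**Theorem 5.5.** *Let $\mathcal G=\mathbb R^n$ and $\mathcal H=\mathbb R^d$, and let $F$ be given by (1.2) with an arbitrary closed convex set $K$. Suppose that $h$ is $C^1$ near $(p^0,x^0)$ and that $F$ is R-regular there. Then both assertions of Corollary 4.2 hold.*

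*Proof.* In finite dimensions, any finitely many $C^1$ maps are locally $C^{1,\omega}$ for a common modulus $\omega$. So let $h$ be $C^{1,\omega}$. Apply (5.1) to $h$ along the segment between two points of the graph of $F$. The convexity of $K$ and (2.1) then give (5.10). Also $\operatorname{dist}(x^0,F(p))\le Mr(p,x^0)=O(|p-p^0|)$. Theorem 5.4(a) now gives the first assertion.

For the second, necessity again follows from the chain rule. Suppose that (4.2) holds. The convex function
$$q\mapsto\operatorname{dist}\big(h(p^0,x^0)+Dh(p^0,x^0)(q,Tq),\,K\big)$$
has zero directional derivatives at $0$, so it is $o(|q|)$. Thus $u(p)=x^0+T(p-p^0)$ satisfies $\operatorname{dist}(u(p),F(p))=o(|p-p^0|)$. Construct a $C^1$ majorant $s$ of this distance as in (4.3), and apply Theorem 5.4(b). $\square$

**Remark 5.6.** Some finiteness assumption is needed. If $A:\ell^1\to\ell^2$ is a bounded linear surjection, then $F(p)=A^{-1}(p)$ is R-regular. A derivative of a selection would embed $\ell^2$ isomorphically into $\ell^1$, which is impossible.

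Theorem 5.4 also has a geometric consequence. Its second part was known when the dimension of $V$ equals the local dimension of $Z$; see [16, Theorem 7.5] and [12].

**Corollary 5.7.** *Let $Z\subset\mathbb R^d$ be a closed set of positive reach, let $0\in Z$, and let $V$ be the lineality space of the tangent cone to $Z$ at $0$. Then $Z$ contains a $C^1$ submanifold through $0$ with tangent space $V$. If the tangent cone equals $V$, the submanifold can be taken $C^{1,1}$.*

*Proof.* Let $R>0$ be less than the reach. We use the following facts from [5, Theorems 4.8 and 4.18]. The tangent cone is convex, and its distance from any $z\in Z$ is at most $|z|^2/(2R)$. If $z\in Z$ is nearest to $v$ and $|v-z|<R$, then
$$\langle v-z,z'-z\rangle\le|v-z|\,|z'-z|^2/(2R)\qquad(z'\in Z).$$
Take $v=x_\lambda$ for nearby points $x_0,x_1\in Z$, and average this inequality over $z'=x_0,x_1$ with weights $1-\lambda,\lambda$. This gives
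$$\operatorname{dist}(x_\lambda,Z)\le\lambda(1-\lambda)|x_1-x_0|^2/R.$$
So the constant mapping $F(p)=Z$, $p\in V$, satisfies (5.10) locally for every modulus. The same inequality with $x_0=0$ shows that $\operatorname{dist}(tv,Z)=o(t)$ as $t\downarrow0$ for each tangent vector $v$. By compactness, $\operatorname{dist}(p,Z)=o(|p|)$ on $V$.

Apply Theorem 5.4(b) with $u(p)=p$ and $s$ as in (4.3). We obtain a $C^1$ map $x(p)=p+o(|p|)$ into $Z$, which parametrizes the required submanifold.

Suppose now that the tangent cone equals $V$. The orthogonal projection of this submanifold onto $V$ is a local diffeomorphism. So each small $p\in V$ is the projection of a point $z\in Z$ with $|z|\le2|p|$, and $|z-p|\le2|p|^2/R$. Apply Theorem 5.4(b) again, with $s(p)=2|p|^2/R$ and $\omega(t)=t$. $\square$

## 6. Application to bilevel programming

Let $F$ be given by (1.1), and let $f$ and $h$ be $C^1$. Put
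$$\varphi(p)=\inf\{f(p,x)\mid x\in F(p)\},\qquad S(p)=\{x\in F(p)\mid f(p,x)-\varphi(p)\le0\}.$$
Consider the bilevel problem
$$\text{minimize }G(p,x)\quad\text{subject to }p\in P,\ x\in S(p). \tag{BLPP}$$
R-regularity of $S$ refers to the system obtained by adding $f-\varphi\le0$ to (1.1). In [1, 13] it is used to obtain partial calmness. It also allows the lower-level constraint to be removed, and it reduces the existence of a smooth optimal response to a property of the scalar function $\varphi$.

**Theorem 6.1.** *Let $\varphi$ be finite and Lipschitz near $p^0$, let $x^0\in S(p^0)$, and let $S$ be R-regular at $(p^0,x^0)$.*

(a) *Near $(p^0,x^0)$ there is a Lipschitz map $\pi$ with $\pi(p,u)\in S(p)$, and with $\pi(p,u)=u$ whenever $u\in S(p)$. If $p^0\in P$, then $(p^0,x^0)$ is a local solution of (BLPP) if and only if it is a local minimizer of $G(p,\pi(p,u))$ over $P\times\mathcal H$.*

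(b) *The mapping $S$ has a $C^1$ selection near $p^0$ if and only if $\varphi$ is $C^1$ near $p^0$. If $f$ and $h$ are $C^{1,1}$, the same equivalence holds for the class $C^{1,1}$.*

*Proof.* (a) Apply Theorem 4.1 to the system defining $S$. Let $r_S$ be its residual, and put $\pi(p,u)=\rho(p,u,r_S(p,u))$. The map $(p,u)\mapsto(p,\pi(p,u))$ is a continuous local retraction onto the graph of $S$ that preserves $p$. This gives the equivalence of local minimizers.

(b) If $x(\cdot)$ is a selection of $S$ of the stated class, then $\varphi(p)=f(p,x(p))$ belongs to that class. Conversely, if $\varphi$ belongs to that class, so do all the functions defining $S$, and Corollary 4.2(a) provides the selection. $\square$

Neither assertion requires uniqueness of lower-level solutions or multipliers, strict complementarity, or a second-order condition.
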